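\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal R}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\beps}{\bar\epsilon}

\begin{document}
\title{Private Learning Requires Width:\\ Near-Matching Bounds for Kolmogorov--Arnold and ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy (DP) is often thought to favor small models. We prove that it can force large ones. For classifying $K$ Gaussian subpopulations from $r$ examples each, we determine the smallest width of a two-layer network that any accurate $(\epsilon,\delta)$-DP algorithm can output. Up to logarithmic factors in the width and the privacy budget, it is $1+K/\deff$. Here $\deff$ is an explicit effective dimension, which counts only the directions whose signal variance exceeds $1/(r\min\{\epsilon,\sqrt\epsilon\})$. This law holds for every covariance spectrum with $\deff$ at least polylogarithmic. It covers Kolmogorov--Arnold Networks (KANs) and ReLU networks, and includes non-private learning as the case $\epsilon=\infty$. In particular, there are tasks with $n$ examples that a single neuron learns without privacy, and on which the optimal private width is $\widetilde\Theta(n)$. The lower bound makes no assumption on the training procedure and extends to deep ReLU networks with unbounded weights. On a related task, privacy raises the required number of parameters from linear to exponential in the input dimension.
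\end{abstract}

\section{Introduction}

Kolmogorov--Arnold Networks \cite{kan} place a trainable spline on every edge of a network. Their use on biological and medical data has prompted a study of their training under differential privacy \cite{wang,wangcorr}. A basic design question in that study, as in private deep learning generally, is how wide the network should be.

Most work asks whether width is harmful. Worst-case private risk grows with the number of parameters \cite{bst}, and simple models on fixed features are strong private baselines \cite{tb}. On the other hand, large networks can perform well under DP \cite{de}, and overparameterized random feature models can obtain privacy at no asymptotic cost \cite{bm}.

Wang, Zhou, Liznerski and Kloft \cite{wang} suggest something stronger: that width is \emph{necessary} under privacy, in a way that has no non-private counterpart. Their evidence is a risk bound for private gradient descent (DP-GD) on two-layer KANs, which holds in a polylogarithmic window of widths. They prove no lower bound on the risk outside this window. This leaves the underlying question open.
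\begin{quote}
\emph{Can a task be learnable by a narrow network, and learnable privately, but not both at once? If so, how much width does privacy cost?}
\end{quote}

Neither approximation theory nor the usual private lower bounds can answer this alone, since an accurate narrow network exists and so does an accurate private learner. A proof must show that no private algorithm can find a narrow solution, including algorithms that train a wide network and then compress it. We do this in a Gaussian model of data made of many subpopulations. Our contributions are the following.

\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Width is necessary under privacy.} On an explicit task, the optimal width is $1$ without privacy and $\widetilde\Theta(n)$ with it (Corollary~\ref{cor:sep}). The gap persists for polynomially large $\epsilon$.
\item \emph{A law of width.} We determine the optimal two-layer width as a function of the spectrum, the sample size and $\epsilon\in(0,\infty]$, up to logarithmic factors (Theorem~\ref{thm:law}). One Gaussian mechanism attains it (Theorem~\ref{thm:upper}).
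\item \emph{Arbitrary algorithms and depth.} The lower bound applies to every private learner, and to any architecture satisfying a covering condition (Theorem~\ref{thm:lower}).
\item \emph{An exponential gap in size.} On a second task, privacy raises the number of parameters from $O(d)$ to $e^{\Omega(d)}$ at every depth (Theorem~\ref{thm:exp}).
\end{itemize}

\noindent\textbf{Organization:} Section~\ref{sec:primer} describes the data and the networks. The results appear informally in Section~\ref{sec:overview} and formally in Section~\ref{sec:main}. Section~\ref{sec:practice} draws implications, and Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and limitations. All proofs are in the appendix.

\section{Subpopulation Data and Networks: A Primer}\label{sec:primer}

\subsection{Motivation: learning many subpopulations}

Natural classes often consist of many small subpopulations whose labels have to be learned one by one \cite{feldman,brown}. We use a Gaussian version of this picture. Fix $K\ge2$, $r\ge1$ and a known matrix $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. Each subpopulation $j\in[K]$ has a center $\mu_j\sim\N(0,\Sigma)$ and a uniform label $y_j\in\{\pm1\}$. The training set $S$ consists of the $n=Kr$ examples
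\[
(x_{j,t},y_j),\qquad x_{j,t}=\mu_j+\xi_{j,t},\qquad \xi_{j,t}\sim\N(0,I_d),\qquad j\in[K],\ t\in[r].
\]
A test example is $(x,y)=(\mu_J+\xi,\,y_J)$, with $J$ uniform on $[K]$ and $\xi\sim\N(0,I_d)$. All these draws are independent. Thus $\lambda_i$ is the signal-to-noise ratio of feature $i$.

The learner may see which training examples belong to which subpopulation. This only strengthens the lower bounds, and we say when an upper bound uses it. The network itself sees only $x$. Throughout, $\Lambda=\log(nd)$.

\subsection{Two-layer KANs and ReLU networks}

\paragraph{KANs.} Let $b_1,\dots,b_p$ be a fixed clamped B-spline basis of degree at least one on $[-1,1]$. These functions are Lipschitz, nonnegative, and sum to one. They represent $t\mapsto u+vt$ with coefficients at most $|u|+|v|$ in absolute value. As in \cite{wang}, a KAN of width $m$ is
\begin{equation}\label{eq:kan}
f(x)=\frac1{\sqrt m}\sum_{l=1}^m\sum_{k=1}^p c_{l,k}\,b_k\Big(\tanh\Big(\frac1{\sqrt d}\sum_{i=1}^d\sum_{k'=1}^p a_{i,l,k'}\,b_{k'}(x_i')\Big)\Big).
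\end{equation}
Here $x_i'$ is the standardized feature $x_i/\rho_i$ clipped to $[-1,1]$, with $\rho_i=4\sqrt{(1+\lambda_i)\Lambda}$. All coefficients lie in $[-W,W]$. We take $W=(nd)^2$; a larger $W$ enters the lower bound only through $\log W$.

\paragraph{ReLU networks.} These are layered feedforward networks with biases, ReLU hidden units and a linear output. Their weights are arbitrary real numbers.

\section{Overview of Our Results}\label{sec:overview}

The notation $\widetilde\Theta$ hides powers of $\log(nd/\delta)$. Put $\beps=\min\{\epsilon,\sqrt\epsilon\}$, and define the \emph{effective dimension above level $\tau$} by
\begin{equation}\label{eq:deff}
\deff(\tau)=\sum_{i:\,\lambda_i\ge\tau}\omega(\lambda_i),\qquad \omega(\lambda)=\min\{1,\lambda,r\lambda^2\}.
\end{equation}

\subsection{The Law of Width}

\begin{theorem}[Informal version of Theorem~\ref{thm:law}]
Suppose that $r\beps$ and the effective dimension are at least polylogarithmic. The smallest width of a two-layer KAN or ReLU network that an accurate $(\epsilon,\delta)$-DP learner can output is
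\[
\widetilde\Theta\Big(1+\frac{K}{\deff(\tau)}\Big),\qquad \tau=\widetilde\Theta\Big(\frac1{r\beps}\Big).
\]
Without privacy, the same formula holds with $\tau=0$.
\end{theorem}

Each neuron can therefore serve about $\deff(\tau)$ subpopulations. A non-private learner can pool many weak features to raise this number. A private learner gains almost nothing from features below the threshold, however many there are, and has to add neurons instead.

\subsection{Separation between Private and Non-Private Width}

\begin{theorem}[Informal version of Corollary~\ref{cor:sep}]
There is a task with $n$ examples that a KAN of width one learns without privacy. It is also learnable with $\epsilon=1$, but the smallest width at which this is possible is $\widetilde\Theta(n)$.
\end{theorem}

\subsection{Comparison to Prior Work}

\paragraph{Width in private training.} The bounds of \cite{wang,wangcorr,bm} give widths that suffice for particular gradient methods. To our knowledge, no earlier result shows that $(\epsilon,\delta)$-DP increases the width that every learner needs. Our data model differs from the tangent kernel separability assumed in \cite{wang}. We establish the phenomenon they propose, and do not claim that their particular window of widths is tight.

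\paragraph{Proper and improper private learning.} Beimel, Kasiviswanathan and Nissim \cite{bkn} showed that, under pure DP, learning point functions takes more examples if the output must be a point function. That gap disappears under approximate DP \cite{bnsapprox}. Ours holds under approximate DP and measures how far the output class has to be enlarged.

\paragraph{The law of robustness.} Bubeck and Sellke \cite{bs}, following \cite{bln}, showed that fitting noisy labels by a Lipschitz function requires overparameterization. Our capacity bound builds on their use of concentration of measure. Here smoothness comes from the noise within subpopulations, the spectrum is arbitrary, and ReLU weights need not be bounded.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Preliminaries}

A network $f$ predicts the label $+1$ with probability $1/(1+e^{-f(x)})$. The error probability of this prediction is
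\[
\Risk(f)=\E_{x,y}\frac1{1+e^{yf(x)}}=\frac12-\frac12\E_{x,y}\big[y\tanh(f(x)/2)\big].
\]
The logistic risk of $f$ is at least $\Risk(f)$, and the error of $\mathrm{sign}f$ is at most $2\Risk(f)$. Since ReLU networks can be rescaled, our lower bounds for them also apply to the error of $\mathrm{sign} f$, with ties broken at random. The expectation $\E\Risk(f)$ is over the centers, the labels, the sample and the learner.

The letters $c,C$ denote positive constants. These, and the constants in $\lesssim$, depend at most on the spline basis.

\begin{definition}[Differential privacy \cite{dmns}]
A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Prob(\mathcal A(S)\in E)\le e^\epsilon\Prob(\mathcal A(S')\in E)+\delta$ for all events $E$ and all $S,S'$ that differ in one example. The value $\epsilon=\infty$ means no constraint.
\end{definition}

The lower bound depends on the architecture through one property: how complex a network remains when some of its inputs are frozen.

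\begin{definition}[Capacity]\label{def:cap}
For a class $\F$ of functions on $\R^d$ and $0\le D\le d$, let
\[
\F_D=\big\{u\mapsto\tanh(f(u,z)/2):\ f\in\F,\ z\in\R^{d-D}\big\}.
\]
Let $\alpha,\beta\ge1$ and $A\ge3$. We say that $\F$ has \emph{capacity} $(\alpha,\beta,A)$ if $\F_D$ has an $\eta$-net in $L^2(Q)$ of size at most $(A/\eta)^{\alpha D+\beta}$, for every $D$, every probability measure $Q$ and every $\eta\in(0,1]$.
\end{definition}

\begin{lemma}\label{lem:cap}
The KANs \eqref{eq:kan} have capacity $(mp,\,2mp,\,CmdW^2)$. Consider a ReLU architecture with $L$ hidden layers, $m$ units in the first of them, and $P$ parameters outside the first weight matrix. It has capacity $(m\gamma,\,P\gamma,\,C)$, where $\gamma=CL\log(md+P)$.
\end{lemma}

\subsection{Lower Bound for All Private Learners}

\begin{theorem}[Lower bound -- General form]\label{thm:lower}
Let $\F$ have capacity $(\alpha,\beta,A)$, and put $\Lambda_\F=\log(AKd(\alpha+\beta))$. Let $\delta\le\min\{1,\epsilon\}^2/\sqrt d$. Then every $(\epsilon,\delta)$-DP learner with output $f\in\F$ satisfies, for all $\tau>0$,
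\[
\E\Risk(f)\ \ge\ \frac12-Cr\beps\,\tau-C\Lambda_\F^2\sqrt{\frac{\alpha\,\deff(\tau)+\beta}{K}}.
\]
Every learner, private or not, satisfies this bound with $\deff(0)$ in place of $\deff(\tau)$ and without the term $Cr\beps\tau$.
\end{theorem}

\noindent\textit{Discussion of Results.}
Take $\tau$ to be a small multiple of $1/(r\beps)$. An accurate network of bounded depth must then have $m\,\deff(\tau)+P\gtrsim K$, up to logarithms. A first-layer neuron has $d$ incoming edges, but to a private learner it is worth only about $\deff(\tau)$ parameters. For ReLU networks the result holds for non-diagonal $\Sigma$ as well, by rotating the inputs.

\begin{remark}[Key proof idea]
Regard the accuracy on one subpopulation as a function of two centers, one for training and one for testing. A fingerprinting argument bounds the nuclear norm of its mixed Hessian by $O(r\beps)$, whatever the classifier. Gaussian interpolation then lets us resample all weak coordinates of the test point at total cost $O(r\beps\tau)$. After this step, those coordinates act only as random biases. We split the remaining coordinates into dyadic blocks. The block ending at coordinate $D$ involves $\alpha D+\beta$ parameters, and each is discounted by the signal variance of the block. Hypercontractivity gives this discount without any bound on the weights.
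\end{remark}

\subsection{A Matching Private Algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $C_1$ with the following property. Let $\tau$ be as in one of the cases below, and suppose that $\tau\le1$ and $\deff(\tau)\ge C_1\Lambda^2$. Then some learner outputs a KAN of width at most
\[
2\big\lceil C_1K\Lambda^2/\deff(\tau)\big\rceil
\]
and has the stated guarantee.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item For $\delta\in(0,\frac12]$ and $\tau=C_1\sqrt{\Lambda\log(1/\delta)}/(r\beps)$, it is $(\epsilon,\delta)$-DP, runs in polynomial time, and has $\E\Risk\le1/(nd)$. This includes $\epsilon=\infty$, where $\tau=0$.
\item For $\epsilon\le1$ and $\tau=C_1\Lambda/(r\epsilon)$, it is $(\epsilon,0)$-DP, does not use the subpopulation indices, and has $\E\Risk\le0.1$.
\end{enumerate}
The same statements hold for two-layer ReLU networks. If $\deff(\tau)\ge C_1K\Lambda^2$ in case (a), then a KAN of width one suffices and the indices are not used.
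\end{theorem}

The learner in (a) splits the subpopulations into groups and releases one noisy sum of the vectors $yx$ per group. This amounts to a single DP-GD step from zero for one linear classifier per group.

\subsection{Optimal Width and Separations}

Let $m^*$ be the smallest $m$ for which some $(\epsilon,\delta)$-DP learner outputs KANs of width $m$ with $\E\Risk\le0.1$.

\begin{theorem}[Law of width]\label{thm:law}
Let $\epsilon\in(0,\infty]$ and $0<\delta\le\min\{1,\epsilon\}^2/\sqrt d$. Put
\[
\tau_-=\frac{c}{r\beps},\qquad \tau_+=\frac{C_1\sqrt{\Lambda\log(1/\delta)}}{r\beps}.
\]
If $\tau_+\le1$ and $\deff(\tau_+)\ge C_1\Lambda^2$, then
\[
1+\frac{K}{\Lambda^4\,\deff(\tau_-)}\ \lesssim\ m^*\ \lesssim\ 1+\frac{K\Lambda^2}{\deff(\tau_+)}.
\]
The lower bound holds even if only $\E\Risk\le0.4$ is required. For two-layer ReLU networks the same bounds hold with $\Lambda^5$ in place of $\Lambda^4$.
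\end{theorem}

A few strong features together with many weak ones give a gap that is nearly linear in $K$.

\begin{corollary}[Private versus non-private width]\label{cor:sep}
Let $K$ be large and $d=K^4$. Let $\lambda_i=1$ for $i\le\log^3K$, and $\lambda_i=1/K$ otherwise. Suppose that $\epsilon\ge1$, $\delta\le K^{-2}$ and $\log^2K\le r\le cK/\sqrt\epsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item A non-private learner outputs a KAN of width one with $\E\Risk\le1/(nd)$. This holds even for $r=1$.
\item A $(1,0)$-DP learner outputs a KAN of width at most $K$ with $\E\Risk\le0.1$.
\item Consider any $(\epsilon,\delta)$-DP learner with $\E\Risk\le0.4$. If it outputs KANs of width $m$, then $m\gtrsim K/\log^7K$. If it outputs ReLU networks with $L$ hidden layers of width $m$, then $Lm\gtrsim\sqrt K/\log^3K$.
\end{enumerate}
The learners in (a) and (b) do not use the subpopulation indices.
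\end{corollary}

For $r=\lceil\log^2K\rceil$ the private width is $\widetilde\Theta(n)$, and it stays so for $\epsilon$ as large as $K$.

This is a gap in the number of neurons. The last result gives a gap in the total number of parameters. It uses a different task, with a complicated rule that is known in advance and a simple rule that has to be learned.

\begin{theorem}[Exponential gap in size]\label{thm:exp}
For every large even $d$ there is a prior on distributions over $\R^d\times\{\pm1\}$ such that, for learning from $n$ i.i.d.\ examples:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item A non-private learner with $n=1$ outputs a linear function with $\E\Risk\le0.01$.
\item One fixed ReLU network of size $e^{O(d)}$ has $\Risk\le0.01$ on all these distributions. In particular, the task is privately learnable.
\item If $n\beps\le c\sqrt d$ and $\delta\le\min\{1,\epsilon\}^2/\sqrt d$, then every $(\epsilon,\delta)$-DP learner that outputs ReLU networks with at most $e^{cd}$ parameters has $\E\Risk\ge0.4$.
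\end{enumerate}
\end{theorem}

\section{Practical Implications}\label{sec:practice}

The statements below follow from the theorems within our model. We report no experiments.

\paragraph{A private model need not be compressible.} Pruning, or distillation on synthetic inputs, is post-processing and so obeys Theorem~\ref{thm:lower}. In Corollary~\ref{cor:sep}, no such procedure turns the private network into an accurate narrow one, although an accurate single neuron exists.

\paragraph{The spectrum decides whether privacy costs width.} Let $\lambda_i=(k_0/i)^a$ with $a>0$ fixed and $k_0=\lceil C_1\Lambda^2\rceil$. Take $\epsilon\le1$, $\tau_+\le1$ and $d\ge r^{1/a}$. Evaluating \eqref{eq:deff} in Theorem~\ref{thm:law} gives these optimal widths, up to logarithmic factors.
\begin{center}
\begin{tabular}{lcc}
\toprule
Decay & Without privacy & With privacy\\
\midrule
$a<1/2$ & $1+K/(r\,d^{1-2a})$ & $1+K/(r\epsilon)^{1/a-1}$\\
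$1/2\le a<1$ & $1+K/r^{1/a-1}$ & $1+K/(r\epsilon)^{1/a-1}$\\
$a\ge1$ & $K$ & $K$\\
\bottomrule
\end{tabular}
\end{center}
At constant $\epsilon$, a polynomial gap occurs only for $a<1/2$. In that range, adding features shrinks the non-private network but not the private one.

\section{Related Work}\label{sec:related}

\paragraph{Learning theory for KANs and private classifiers.} The analysis of \cite{wang} has been extended to correlated noise \cite{wangcorr} and to mini-batch SGD \cite{minibatch}. General results limit when a gap like ours can occur. Any finite class $\F$ can be learned privately and properly from $O(\log|\F|/\epsilon)$ examples, for $\epsilon\le1$ and constant error \cite{klnrs}. Networks with a large margin admit dimension-free private learners \cite{bms}. In our separations the narrow solution has a small normalized margin, and there are fewer examples than features.

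\paragraph{Origins of the techniques.} Comparing a private output with its training noise is the fingerprinting method \cite{buv,dssuv}; see \cite{klsu} for Gaussian data. Gaussian clusters that are learnable from one example through many weak features appear in \cite{schmidt,fkl}. The works \cite{brown,fkl} bound the information that an accurate model must retain about its sample. Assigning a group of points to each neuron goes back to Baum \cite{baum}, and private selection from a random list to \cite{bnsrep}. Theorem~\ref{thm:exp} resembles Nakkiran's construction \cite{nakkiran}, in which simple classifiers are fragile and robust ones are complex.

\section{Conclusion and Limitations}\label{sec:concl}

Privacy can force a learner to output a much wider network than the task otherwise needs. For Gaussian subpopulations, the required width is governed by the part of the spectrum above $1/(r\beps)$.

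The model is Gaussian with known covariance, and the bounds match only up to logarithms. For KANs, the lower bound uses bounded coefficients and a diagonal $\Sigma$. For deep networks we prove only the lower bound. The polynomial-time learner uses the subpopulation indices, and the private learner that avoids them takes exponential time. We do not know whether DP-GD from a standard initialization attains the optimal width.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Useful Lemmas}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_t$ for the $L^t$ norm. A random variable $X$ is \emph{$v$-subgaussian} if $\|X\|_t\le v\sqrt t$ for all $t\ge2$.

\begin{lemma}[Concentration \cite{vershynin}]\label{lem:conc}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item An average of $K$ independent centered $v$-subgaussian variables is $Cv/\sqrt K$-subgaussian. The expected maximum of $M$ variables that are $v$-subgaussian is at most $Cv\sqrt{\log(2M)}$.
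\item A centered $1$-Lipschitz function of a Gaussian vector with covariance at most $s^2I$ is $Cs$-subgaussian.
\item (Dudley.) Let $A\ge3$ and $V\ge1$. Suppose a class of $[-1,1]$-valued functions has $\eta$-nets of size at most $(A/\eta)^V$ in the empirical $L^2$ norm on $u_1,\dots,u_K$. For independent uniform signs $y_j$,
\[
\E\sup_\phi\frac1K\sum_jy_j\phi(u_j)\le C\sqrt{V\log(A)/K}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Hypercontractivity \cite{nelson}]\label{lem:hyper}
Let $(w_i,X_i)$ be independent Gaussian pairs whose correlations are at most $s$ in absolute value. If $t\ge2$ and $t'\ge1+s^2(t-1)$, then $\|\E[\phi(X)\mid w]\|_t\le\|\phi(X)\|_{t'}$.
\end{lemma}

\begin{lemma}[Private mechanisms \cite{zcdp,mt}]\label{lem:mech}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item Adding $\N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP, where $\varrho=\Delta^2/(2\sigma^2)$.
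\item Given $M$ candidates and a $[0,1]$-valued loss, the exponential mechanism is $(\epsilon,0)$-DP. Its expected empirical loss exceeds the minimum by at most $2(1+\log M)/(n\epsilon)$.
\end{enumerate}
\end{lemma}

We also use one elementary fact. If $|\phi|\le1$ and $\xi\sim\N(0,I)$, then testing against unit vectors gives
\begin{equation}\label{eq:level1}
\big|\E[\phi(\xi)\xi]\big|\le1.
\end{equation}
Consequently, $w\mapsto\E\phi(w+\zeta)$ is $1$-Lipschitz whenever $\zeta$ is Gaussian with covariance at least $I$.

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Freeze the last $d-D$ inputs of \eqref{eq:kan}. Their contribution to each hidden unit is an offset in $[-W\sqrt d,W\sqrt d]$. The resulting function is determined by $mpD$ inner coefficients, $m$ offsets and $mp$ outer coefficients. Changing each of these by at most $\eta'$ changes $f$ by at most $C\sqrt{md}\,W\eta'$ at every input. A grid on the parameters therefore gives a cover of the stated size in the supremum norm. Moving its centers into $\F_D$ at most doubles the radius.

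Freezing inputs of a ReLU network changes only its first-layer biases, which leaves at most $mD+P$ parameters. By \cite{bhlm}, the pseudo-dimension is at most $CL(mD+P)\log(md+P)$. Composition with a monotone function does not increase it. Finally, a $[-1,1]$-valued class of pseudo-dimension $V\ge1$ has $\eta$-nets of size $(C/\eta)^{CV}$ in every $L^2(Q)$ \cite{haussler}.
\end{proof}

\section{Proofs for the Lower Bound}

\subsection{A private learner cannot use weak directions}

\begin{lemma}\label{lem:weak}
Let $q\le d$, and let $\nu,\nu'\sim\N(0,\Sigma')$ be independent vectors in $\R^q$ with $\Sigma'\preceq\tau I$. Let $\xi,\xi_1,\dots,\xi_r$ be independent standard Gaussian vectors. Suppose an $(\epsilon,\delta)$-DP algorithm maps $(\nu+\xi_t)_{t\le r}$ to a function $h:\R^q\to[-1,1]$, where $\delta\le\min\{1,\epsilon\}^2/\sqrt d$. Then
\[
\big|\E h(\nu+\xi)-\E h(\nu'+\xi)\big|\le Cr\beps\,\tau.
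\]
\end{lemma}

\begin{proof}
For fixed $v,v'\in\R^q$, let $F(v,v')=\E h(v'+\xi)$, where $h$ is trained on $(v+\xi_t)_{t\le r}$. This is a Gaussian convolution of a bounded function, composed with a linear map. Hence it is smooth with bounded derivatives. Differentiating the Gaussian densities gives
\begin{equation}\label{eq:hess}
\sum_{i,k}\Sigma'_{ik}\,\partial_{v_i}\partial_{v'_k}F(v,v')=\tau\sum_{t=1}^r\E\langle u,\xi_t\rangle,
\qquad u=\tau^{-1}\Sigma'\,\E_\xi[h(v'+\xi)\xi].
\end{equation}
The vector $u$ is a post-processing of $h$, and $|u|\le1$ by \eqref{eq:level1}.

Fix $t$ and put $Z=\langle u,\xi_t\rangle$. Let $u'$ come from a run in which $\xi_t$ is replaced by an independent copy, and put $Z'=\langle u',\xi_t\rangle$. Since $u'$ is independent of $\xi_t$, the variable $Z'$ is symmetric, and $\Prob(Z'>z)\le e^{-z^2/2}$ for $z\ge0$. Applying privacy conditionally on all the noise vectors gives
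\[
\Prob(Z>z)\le e^\epsilon\Prob(Z'>z)+\delta,\qquad \Prob(Z<-z)\ge e^{-\epsilon}\Prob(Z'>z)-\delta.
\]

Let $\epsilon_0=\min\{1,\epsilon\}$ and $B=\sqrt d+\sqrt{2\log(1/\epsilon_0)}$. The assumption on $\delta$ gives $\delta B\le2\epsilon_0$. Also $|Z|\le|\xi_t|$ and $\Prob(|\xi_t|>\sqrt d+z)\le e^{-z^2/2}$, so $\E(|Z|-B)_+\le2\epsilon_0$. Therefore
\[
\E Z\le\int_0^B\big[\Prob(Z>z)-\Prob(Z<-z)\big]\,dz+2\epsilon_0.
\]
If $\epsilon\le1$, the integrand is at most $(e^\epsilon-e^{-\epsilon})e^{-z^2/2}+2\delta$, and so $\E Z\le C\epsilon$. If $\epsilon>1$, it is at most $\min\{1,e^{\epsilon-z^2/2}\}+\delta$, and so $\E Z\le C\sqrt\epsilon$. The same bounds apply to $-Z$. Thus \eqref{eq:hess} is at most $Cr\beps\tau$ in absolute value, for all $v,v'$.

Let $\nu_\theta=\theta\nu+\sqrt{1-\theta^2}\,\nu'$. The pair $(\nu,\nu_\theta)$ has fixed marginals and cross-covariance $\theta\Sigma'$. Gaussian integration by parts gives
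\[
\frac{d}{d\theta}\E F(\nu,\nu_\theta)=\E\sum_{i,k}\Sigma'_{ik}\,\partial_{v_i}\partial_{v'_k}F(\nu,\nu_\theta).
\]
Integrating over $\theta\in(0,1)$ proves the lemma.
\end{proof}

\subsection{The capacity of one block of coordinates}

\begin{lemma}\label{lem:block}
Let $w_1,\dots,w_K\sim\N(0,\Theta)$ and $\zeta\sim\N(0,\Gamma)$ be independent vectors in $\R^q$. Assume that $\Theta,\Gamma$ are diagonal, $\Theta\preceq s^2I$ with $s\le1$, and $\Gamma\succeq I$. Put $X=w_1+\zeta$ and $T\phi(w)=\E\phi(w+\zeta)$.

Let $\mathcal G$ be a set of tuples $\phi=(\phi_1,\dots,\phi_K)$ of $[-1,1]$-valued functions. Suppose that, for all $\eta\in(0,1]$, it has an $\eta$-net of size at most $(A/\eta)^V$ in the norm $(\frac1K\sum_j\E\phi_j(X)^2)^{1/2}$, where $A\ge3$ and $V\ge1$. Define
\[
Z(\phi)=\frac1K\sum_{j=1}^K\big(T\phi_j(w_j)-\E\phi_j(X)\big).
\]
Then
\[
\E\sup_{\phi\in\mathcal G}Z(\phi)\le C\log(AKVq)\Big(s\sqrt{V/K}+1/K\Big).
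\]
\end{lemma}

\begin{proof}
\emph{Step 1: small functions have small smoothed tails.}
Let $|\psi|\le2$ and $\|\psi(X)\|_2\le\eta<1$. Each coordinate of $w_1$ has correlation at most $s$ with the same coordinate of $X$. For $t\ge2$, Lemma~\ref{lem:hyper} with $t'=2+s^2t$ gives
\[
\|T\psi(w_1)\|_t\le\|\psi(X)\|_{t'}\le2\eta^{2/t'}.
\]
If $s^2t\le2$, the right side is at most $2\sqrt\eta$. Otherwise it is at most $2\eta^{1/(s^2t)}\le2s\sqrt{t/\log(1/\eta)}$, because $e^{-x}\le x^{-1/2}$. Hence $T\psi(w_1)-\E\psi(X)$ is $v(\eta)$-subgaussian with
\begin{equation}\label{eq:subg}
v(\eta)=4\sqrt\eta+\frac{4s}{\sqrt{\log(1/\eta)}}.
\end{equation}

\emph{Step 2: chaining.}
Let $\eta_0=(AKV)^{-3}$, $\eta_{k+1}=\eta_k^2$ and $k_*=\lceil\log_2(q+1)\rceil$. At level $k$, take a net of radius $\eta_k/(2\sqrt K)$. Its size is at most $\eta_k^{-2V}$. Let $\pi_k\phi$ be a nearest point to $\phi$ in this net. Then
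\[
Z(\phi)=Z(\pi_0\phi)+\sum_{k<k_*}Z(\pi_{k+1}\phi-\pi_k\phi)+Z(\phi-\pi_{k_*}\phi).
\]
Each $T\phi_j$ is $1$-Lipschitz. By Lemma~\ref{lem:conc}(a,b), the expected supremum of the first term is at most $Cs\sqrt{V\log(1/\eta_0)/K}$.

There are at most $\eta_k^{-6V}$ differences $\pi_{k+1}\phi-\pi_k\phi$. Each has norm at most $\eta_k/\sqrt K$, so each of its $K$ components has $L^2$ norm at most $\eta_k$. By \eqref{eq:subg} and Lemma~\ref{lem:conc}(a), level $k$ contributes at most
\[
Cv(\eta_k)\sqrt{\frac{V\log(1/\eta_k)}K}\le C\big(s+\eta_k^{1/3}\big)\sqrt{\frac VK}\le Cs\sqrt{\frac VK}+\frac CK.
\]

\emph{Step 3: the remainder.}
Let $L_w$ be the density of $\N(w,\Gamma)$ with respect to the law of $X$, and let $\chi(w)$ be its $L^2$ norm under that law. By Cauchy--Schwarz, $|T\psi(w)|\le\chi(w)\|\psi(X)\|_2$ for all $\psi$. A Gaussian integral gives
\[
\E\chi(w_1)^2=\prod_{i=1}^q(1+\Theta_{ii}/\Gamma_{ii})\le2^q.
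\]
Since $\eta_{k_*}\le\eta_0^{q+1}\le2^{-q}\eta_0$, the expected supremum of the last term is at most $(2^{q/2}+1)\eta_{k_*}\le2\eta_0$. Adding the three contributions proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $h=\tanh(f/2)$. We have to bound $\E[yh(x)]=1-2\E\Risk(f)$ from above. Call coordinate $i$ \emph{weak} if $\lambda_i<\tau$, and \emph{strong} otherwise. For the last claim of the theorem, call every coordinate strong and skip Step 1.

\emph{Step 1: resampling the weak coordinates.}
Condition on $J=j$, on all labels, and on the examples of the other subpopulations. Condition also on the strong coordinates of the examples of subpopulation $j$, and on the strong part $u$ of the test point. The weak parts of those $r$ examples are then mapped to the function $y_jh(u,\cdot)$ by an $(\epsilon,\delta)$-DP algorithm.

By Lemma~\ref{lem:weak}, we may replace each weak coordinate $i$ of the test point by an independent $\N(0,1+\lambda_i)$ variable. This changes $\E[yh(x)]$ by at most $Cr\beps\tau$ in total.

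\emph{Step 2: conditioning on the sample.}
For a strong coordinate $i$, let
\[
w_{j,i}=\E[\mu_{j,i}\mid S]=\frac{\lambda_i}{1+r\lambda_i}\sum_{t=1}^rx_{j,t,i},\qquad
\theta_i=\mathrm{Var}(w_{j,i})=\frac{r\lambda_i^2}{1+r\lambda_i}.
\]
For a weak coordinate, put $w_{j,i}=\theta_i=0$. The vectors $w_j$ are i.i.d.\ $\N(0,\mathrm{diag}(\theta_i))$ and independent of the labels. The sequence $\theta_i$ is nonincreasing, and
\[
N:=\sum_i\min\{1,\theta_i\}\le\deff(\tau).
\]
Given $S$ and the learner's randomness, the modified test point of subpopulation $j$ has the law of $w_j+\zeta$. Here $\zeta$ is a centered Gaussian vector with covariance $\mathrm{diag}(1+\lambda_i-\theta_i)\succeq I$. It therefore remains to prove
\begin{equation}\label{eq:goal}
\E\sup_{f\in\F}\frac1K\sum_jy_j\E_\zeta h(w_j+\zeta)\le C\Lambda_\F^2\sqrt{\frac{\alpha N+\beta}K}.
\end{equation}

\emph{Step 3: dyadic blocks.}
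Let $D_0=\#\{i:\theta_i>1\}$, so that $D_0\le N$. Let $D_\ell=\min\{d,2D_{\ell-1}+1\}$, stopping when $D_\ell=d$. There are at most $C\Lambda_\F$ steps. Put $V_\ell=\alpha D_\ell+\beta$. For $\ell\ge1$ put $s_\ell^2=\theta_{D_{\ell-1}+1}\le1$. Monotonicity of $\theta_i$ gives $(D_{\ell-1}+1)s_\ell^2\le N$, and hence
\begin{equation}\label{eq:budget}
s_\ell^2V_\ell\le2(\alpha N+\beta).
\end{equation}

For $w\sim\N(0,\mathrm{diag}(\theta_i))$, let $h_\ell(w)$ be the conditional expectation of $h(w+\zeta)$ given the first $D_\ell$ coordinates of $w$. Then
\[
\E_\zeta h(w+\zeta)=h_0(w)+\sum_{\ell\ge1}\big(h_\ell(w)-h_{\ell-1}(w)\big).
\]

The function $h_0$ is an average of functions $w\mapsto\phi(w_{\le D_0}+\zeta_{\le D_0})$ with $\phi\in\F_{D_0}$. Move this average outside the supremum and apply Lemma~\ref{lem:conc}(c). The contribution of $h_0$ to \eqref{eq:goal} is at most $C\sqrt{(\alpha N+\beta)\log(A)/K}$.

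Now fix $\ell\ge1$. Split each vector as $(w^{(1)},w^{(2)},w^{(3)})$, where $w^{(2)}$ holds coordinates $D_{\ell-1}+1,\dots,D_\ell$. Let $z$ be an independent vector with the law of $w^{(3)}+\zeta^{(3)}$, and set
\[
\phi_j=y_j\,h\big(w_j^{(1)}+\zeta^{(1)},\ \cdot\ ,\ z\big).
\]
In the notation of Lemma~\ref{lem:block}, applied to the middle coordinates,
\[
\frac1K\sum_jy_j\big(h_\ell(w_j)-h_{\ell-1}(w_j)\big)=\E_{\zeta^{(1)},z}\,Z(\phi).
\]
Move this expectation outside the supremum. Then condition on $\zeta^{(1)}$, $z$, the labels and all $w_j^{(1)}$. These are independent of the vectors $w_j^{(2)}$.

The distance between two tuples $\phi$ equals the $L^2(Q)$ distance between the corresponding members of $\F_{D_\ell}$. Here $Q$ is the product of the empirical measure of the points $w_j^{(1)}+\zeta^{(1)}$ and the law of $w^{(2)}+\zeta^{(2)}$. So Lemma~\ref{lem:block} applies with $V=V_\ell$ and $s=s_\ell$. By \eqref{eq:budget} and $\beta\ge1$, block $\ell$ contributes at most $C\Lambda_\F\sqrt{(\alpha N+\beta)/K}$. Summing over the blocks gives \eqref{eq:goal}. \qed

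\section{Proofs for the Upper Bound}

We prove Theorem~\ref{thm:upper}. We first fix a small constant $c_0$, and then take $C_1$ large in terms of $c_0$. Note that $d\ge\deff(\tau)\ge C_1\Lambda^2$, so $d$ exceeds any prescribed constant.

\subsection{The network}

Among the indices $D$ with $\lambda_D\ge\tau$, choose one that maximizes $D\omega(\lambda_D)$. Each term of \eqref{eq:deff} satisfies $\omega(\lambda_i)\le D\omega(\lambda_D)/i$. Hence $D\omega(\lambda_D)\ge\deff(\tau)/(2\Lambda)$. Define
\[
s^2=\max\{1,1/\lambda_D\},\qquad \kappa=\Big\lfloor\frac{c_0D\omega(\lambda_D)}{\Lambda}\Big\rfloor\ge1,\qquad \sigma^2=\frac{c_0D}{s^2\Lambda}.
\]
Since $\omega(\lambda_D)=\min\{s^{-2},rs^{-4}\}$ and $\tau\le\min\{1,\lambda_D\}$, we have
\begin{equation}\label{eq:params}
1\le\kappa\le\sigma^2,\qquad \kappa s^2/r\le\sigma^2,\qquad s^2\Lambda\le c_0D,\qquad s^2\tau\le1.
\end{equation}
Split $[K]$ into $G=\lceil K/\kappa\rceil$ groups of size at most $\kappa$. Then $G\le K$ and $G\le\lceil C_1K\Lambda^2/\deff(\tau)\rceil$.

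For $x\in\R^d$ write $\tilde x=(x_i/\sqrt{\lambda_i})_{i\le D}$. Thus $\tilde\mu_j\sim\N(0,I_D)$, and the rescaled noise has covariance at most $s^2I$. Given $w=(w_1,\dots,w_G)$ with $w_g\in\R^D$, put $u_g(x)=\langle w_g,\tilde x\rangle/D$ and define
\begin{align}
f_w^{\rm KAN}&=2\Lambda\sum_g\big[\tanh(8\Lambda(u_g-\tfrac12))-\tanh(8\Lambda(-u_g-\tfrac12))\big],\notag\\
f_w^{\rm ReLU}&=8\Lambda\sum_g\big[(u_g-\tfrac12)_+-(-u_g-\tfrac12)_+\big].\label{eq:relu}
\end{align}
Both have $2G$ hidden units. If $G=1$, we use $f_w^{\rm KAN}=4\Lambda\tanh(u_1)$ instead, which has one. If some coordinate of $w$ exceeds $\sqrt D$ in absolute value, we set $f_w=0$.

We check that $f_w^{\rm KAN}$ has the form \eqref{eq:kan} on the box $\{|x_i|\le\rho_i\ \forall i\}$. By \eqref{eq:params}, $\rho_i/\sqrt{\lambda_i}\le4\sqrt{2s^2\Lambda}\le\sqrt D$ for $i\le D$. So each preactivation is an affine function of $x'$ with slopes at most $8\Lambda$ and intercept at most $4\Lambda$ in absolute value. The outer functions are linear. The required coefficients are at most $12\Lambda\sqrt d$ and $4\Lambda\sqrt{2K}$, and both are below $W$.

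Call a test example in the box \emph{clean} if, for some group $g_*$,
\begin{equation}\label{eq:clean}
yu_{g_*}(x)\ge\tfrac34\qquad\text{and}\qquad|u_g(x)|\le\tfrac14\quad\text{for all }g\ne g_*.
\end{equation}
On a clean example, each of the three formulas gives $yf_w(x)\ge2\Lambda$. For the first formula, this uses that every $\tanh$ is within $2e^{-4\Lambda}$ of $\pm1$. The loss on a clean example is therefore at most $(nd)^{-2}$.

\subsection{Proof of part (a)}

Let $\mathrm{clip}$ be the projection onto the ball of radius $2s\sqrt D$. The learner outputs $f_w$ for
\[
w_g=\frac1r\sum_{j\in g}\sum_{t=1}^r y_{j,t}\,\mathrm{clip}(\tilde x_{j,t})+\N(0,\sigma^2I_D),
\]
where $y_{j,t}$ is the label of example $(j,t)$. If $G=1$, this does not use the indices.

\paragraph{Privacy.} The sensitivity of $w$ is at most $4s\sqrt D/r$. For finite $\epsilon$, \eqref{eq:params} gives
\[
\varrho=\frac{8s^4\Lambda}{c_0r^2}\le\frac{8\Lambda}{c_0r^2\tau^2}\le\frac{\beps^2}{16\log(1/\delta)}.
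\]
Since $\beps\le\epsilon$ and $\beps^2\le\epsilon$, Lemma~\ref{lem:mech}(a) gives $(\epsilon,\delta)$-DP.

\paragraph{Utility.} Each rescaled example is centered Gaussian with covariance at most $2s^2I$. Its norm exceeds $2s\sqrt D$ with probability at most $e^{-cD}$. We count these events as failures and analyze the unclipped sums.

Condition on the labels and on $J=j$. Write $w_g=\mathbf 1\{j\in g\}\,y_j\tilde\mu_j+e_g$. The vector $e_g$ is centered Gaussian and independent of $(\tilde\mu_j,\tilde\xi)$. By \eqref{eq:params}, both $e_g$ and $w_g$ have covariance at most $(\kappa+\kappa s^2/r+\sigma^2)I\preceq3\sigma^2I$. We have
\[
Du_g(x)=\mathbf 1\{j\in g\}\,y_j\big(|\tilde\mu_j|^2+\langle\tilde\mu_j,\tilde\xi\rangle\big)+\langle e_g,\tilde x\rangle.
\]
Except with probability $Ce^{-cD}$, we have $\big||\tilde\mu_j|^2-D\big|\le D/12$ and $|\tilde x|\le2s\sqrt D$. Given such a $\tilde\mu_j$, the first inner product is centered Gaussian with variance at most $2s^2D\le2c_0D^2/\Lambda$. Given such an $\tilde x$, the second is centered Gaussian with variance at most $12\sigma^2s^2D=12c_0D^2/\Lambda$.

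Each inner product therefore exceeds $D/12$ in absolute value with probability at most $2e^{-c\Lambda/c_0}$. The same bound holds for a coordinate of $w$ exceeding $\sqrt D$. The test point leaves the box with probability at most $2d(nd)^{-8}$.

Recall that $D\ge\Lambda/c_0$. For small $c_0$, a union bound over these $O(nd)$ events gives total failure probability at most $(nd)^{-2}$. Outside the failure event, \eqref{eq:clean} holds with $g_*$ the group of $j$. Hence $\E\Risk\le2(nd)^{-2}\le1/(nd)$. \qed

\subsection{Proof of part (b)}

Let $\pi_0=\N(0,\sigma^2I_{GD})$ and $H=100KD/\sigma^2$. The learner draws $M=\lceil20e^{2H}\rceil$ vectors $w$ from $\pi_0$. It selects among the networks $f_w$ by the exponential mechanism with loss $1/(1+e^{yf(x)})$. This is $(\epsilon,0)$-DP and does not use the indices.

For the analysis, let $w_g^*=\sum_{j\in g}y_j\tilde\mu_j$ and $\pi_*=\N(w^*,\sigma^2I)$. The utility argument of part (a), with the training noise removed, gives $\E\,\E_{w\sim\pi_*}\Risk(f_w)\le1/(nd)$. Also $\E|w^*|^2=KD$. Let $E=\{w:\Risk(f_w)\le0.01\}$. By Markov's inequality, with probability at least $0.99$ over the centers and labels,
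\[
\pi_*(E)\ge\tfrac12\qquad\text{and}\qquad \mathrm{KL}(\pi_*\|\pi_0)=\frac{|w^*|^2}{2\sigma^2}\le H.
\]
Data processing gives $\mathrm{KL}(\pi_*\|\pi_0)\ge\pi_*(E)\log(1/\pi_0(E))-\log2$. Hence $\pi_0(E)\ge e^{-2H}/4$, and the list misses $E$ with probability at most $e^{-5}$.

By \eqref{eq:params},
\[
H=\frac{100Ks^2\Lambda}{c_0}\le\frac{100K\Lambda}{c_0\tau}=\frac{100\,n\epsilon}{c_0C_1}.
\]
Moreover $n\epsilon\ge C_1\Lambda$, since $\tau\le1$. Thus $\log(3M)/(n\epsilon)$ is as small as we wish when $C_1$ is large.

Given the centers, the labels and the list, the training examples are independent, and the empirical loss of each candidate has mean $\Risk(f_w)$. By Lemma~\ref{lem:conc}(a), the expected largest deviation over the list is at most $C\sqrt{\log(3M)/n}$. With Lemma~\ref{lem:mech}(b), we obtain
\[
\E\Risk\le0.02+e^{-5}+C\sqrt{\frac{\log(3M)}n}+\frac{2\log(3M)}{n\epsilon}\le0.1.
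\]
This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Proofs for the Optimal Width and the Separations}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound, choose $c$ so that the term $Cr\beps\tau_-$ in Theorem~\ref{thm:lower} is at most $0.05$. For $\epsilon=\infty$, use the last claim of that theorem. Then $\E\Risk\le0.4$ implies
\begin{equation}\label{eq:need}
K\lesssim\Lambda_\F^4\big(\alpha\,\deff(\tau_-)+\beta\big).
\end{equation}
We have $\deff(\tau_-)\ge\deff(\tau_+)\ge1$, and we may assume $m\le K$. Lemma~\ref{lem:cap} then gives $\Lambda_\F\lesssim\Lambda$. It also gives $\alpha,\beta\lesssim m$ for KANs and $\alpha,\beta\lesssim m\Lambda$ for two-layer ReLU networks. Substituting into \eqref{eq:need} and using $m\ge1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Here $\Lambda\asymp\log K$. Each coordinate with $\lambda_i=1/K$ has $\omega(\lambda_i)\ge K^{-2}$. So $\deff(0)\ge K^2/2\ge C_1K\Lambda^2$, and (a) follows from the last statement of Theorem~\ref{thm:upper}.

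For (b), apply Theorem~\ref{thm:upper}(b) with $\epsilon=1$. We have $\tau=C_1\Lambda/r\le1$ and $\deff(\tau)\ge\lfloor\log^3K\rfloor$, so the width is $O(K/\log K)$.

For (c), the upper bound on $r$ gives $\tau_->1/K$, and hence $\deff(\tau_-)\le\log^3K$. For KANs of width $m\le K$, \eqref{eq:need} reads $K\lesssim m\log^7K$. For ReLU networks we may assume $Lm\le K$. Since $P\lesssim Lm^2$, \eqref{eq:need} gives $K\lesssim\log^5K\,(Lm\log^3K+L^2m^2)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $q=d/2$ and $K=\lceil e^{c_1q}\rceil$ for a small constant $c_1$. Draw $\mu_j\sim\N(0,I_q)$ and uniform signs $y_j$ for $j\in[K]$. For $\nu\in\R^q$, an example is
\[
x=(\mu_J+\xi,\ y_J\nu+\xi'),\qquad y=y_J,
\]
with $J$ uniform and $\xi,\xi'$ standard Gaussian. The prior is $\nu\sim\N(0,\tau I_q)$, where $\tau=C_2/\sqrt q$ for a large constant $C_2$.

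We first fix the centers and labels. Take the network \eqref{eq:relu} with one group per subpopulation, with $u_j(x)=y_j\langle\mu_j,x_{\le q}\rangle/q$, and with $40$ in place of $8\Lambda$. It ignores the second half of $x$. By Bernstein's inequality, \eqref{eq:clean} fails with probability at most $CKe^{-c'q}$, for an absolute $c'>0$. When \eqref{eq:clean} holds, $yf(x)\ge10$. For $c_1<c'$ and large $d$, the expected risk is at most $10^{-3}$.

Next, every ReLU network with at most $P=\lfloor e^{cd}\rfloor$ parameters is realized in the single architecture $\F$ with $P$ hidden layers of width $2P$. Shallower networks are padded using $t=t_+-(-t)_+$. If $c$ is small relative to $c_1$, Lemmas~\ref{lem:cap} and~\ref{lem:conc}(c) give
\[
\E\sup_{\phi\in\F_q}\frac1K\sum_jy_j\E_\xi\phi(\mu_j+\xi)\le0.01.
\]
The supremum is nonnegative. By Markov's inequality, some choice of centers and labels makes it at most $0.05$ and gives the network above risk at most $0.01$. Fix that choice. This proves (b).

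For (a), given one example $(x^1,y^1)$, output $f(x)=\langle y^1x^1_{>q},x_{>q}\rangle$. Then $yf(x)$ has mean $\tau q=C_2\sqrt q$ and variance $q((1+\tau)^2+\tau^2)\le5q$. Chebyshev's inequality gives $\E\Risk\le20/C_2^2+e^{-C_2\sqrt q/2}\le0.01$.

For (c), let $h=\tanh(f/2)$. Condition on the labels and first halves of the training examples and of the test example. The $n$ training vectors $y^tx^t_{>q}$ are then $\nu$ plus independent standard Gaussian noise. Apply Lemma~\ref{lem:weak} to the function $v\mapsto yh(x_{\le q},yv)$. Replacing $\nu$ by an independent copy in the test example changes $\E[yh(x)]$ by at most $Cn\beps\tau$, which is at most $0.1$ for small $c$.

After this replacement, $x_{>q}$ is independent of $(h,x_{\le q},y)$. Freezing it gives a member of $\F_q$, whose correlation with the label is at most $0.05$. Hence $\E\Risk\ge(1-0.15)/2\ge0.4$.
\end{proof}

\end{document}
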